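# Verifiable Sharing in Artifact-Centric Process Models: The Exact Frontier for Finite-State Objects with Opaque References

Claude

*Autonomous unpublished manuscript*

## Abstract

Termination of UML artifact-centric models is known to be decidable, under navigational restrictions, if artifact instances share only read-only objects or if their number is bounded. We determine what can be verified when unboundedly many instances share objects that they also modify. Each role of the class diagram is declared read-only or read-write. Objects are finite-state and the database starts empty. Tasks navigate and relink roles, but do not compare or copy references, and do not test for the absence of objects. For this language we classify all diagrams. Safety is decidable exactly when the read-write roles are acyclic and no class has two outgoing ones. Artifact termination is decidable exactly when three further patterns are absent. The decidable diagrams allow many-to-many relationships between evolving objects, as well as instances that move from one shared object to another.

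## 1. Introduction

An artifact-centric model describes a business through the entities it handles, such as orders and payments, and gives each of them data and a lifecycle. New instances keep arriving, and they affect one another through the objects they share. A basic correctness requirement is *artifact termination*: no instance should ever become unable to complete.

Calvanese, Montali, Estañol and Teniente [8] studied this requirement for BAUML, a language based on UML and OCL. They obtained decidability for navigational, unidirectional, cardinality-bounded models whose instances share only read-only objects. With shared read-write objects they proved undecidability, and recovered decidability by bounding the number of active instances. They asked for a finer account of how reads and writes may interact.

We give an exact account for a navigational language with finite-state objects, opaque references, no absence tests and an initially empty database. The modeler marks each role as a *read role* or a *write role*. Two properties of the marked diagram then settle the question.

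- Safety is decidable if and only if the write roles form a forest, with at most one leaving each class. Read roles are unrestricted.
- Termination is decidable if and only if, in addition, no read role lies on a dependency cycle, no two write roles are consecutive, and a pattern that we call a *square* is absent.

The main result is the positive half of the second statement. The reachable databases can contain arbitrary bipartite graphs, so they are neither bounded nor well-quasi-ordered by embedding. We show that a violation of termination can always be continued into a stable situation, where it survives unravelling into a tree. We then analyze all such trees at once, replacing each shared object and its writers by a finite summary.

Sections 2 and 3 present the framework and an example. Section 4 proves the classification. Sections 5 and 6 discuss related work and conclude.

## 2. The Framework

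An *access diagram* $\mathcal D$ has finitely many classes and finitely many roles $r:A\to B$, each either a *read role* or a *write role*. An object has at most one $r$-target, and may be the target of any number of objects. A multiplicity bound $N$ is represented by $N$ parallel roles. A *path* is a possibly empty sequence of composable roles, and a *write path* uses only write roles. A *writer* is a class with an outgoing write role.

A *model* over $\mathcal D$ consists of:

- pairwise disjoint finite sets of states, one per class, with designated *initial*, *terminal* and *error* states;
- a navigation depth $k$;
- a finite set of tasks.

A *snapshot* is a finite set of objects, each with a class and a state, together with a partial function for each role. A triple $(o,r,o.r)$ is a *link*. The *$j$-view* of $o$ maps each path $p$ of length at most $j$ to the state of $o.p$, or to $\bot$ if $o.p$ is undefined. A *view* is a $k$-view.

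A *task* has a view $v$ as its precondition and can be executed by any object $x$ with that view. It has a list of effects, each concerning a write path $p$ of length less than $k$ with $v(p)\ne\bot$. An effect can:

- **set** the state of $x.p$;
- **clear** a role of $x.p$ that is filled in $v$;
- **fill** a role of $x.p$ that is empty in $v$, with any object having a prescribed view. If the role is a write role, the effect may also set the state of the chosen object.

Each state and each role is addressed by at most one effect. All paths and views are evaluated first, and the effects are then applied atomically, in the listed order. Any condition on views can be expressed by finitely many tasks.

A *step* executes a task, or creates an object in an initial state with all roles empty. A *computation* is a finite sequence of steps, and its last snapshot is a *successor* of its first. A *run* is a computation from the empty snapshot, and the snapshots it visits are *reachable*.

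The state of an object accommodates its lifecycle, its position in an activity diagram, finite-valued attributes, and references into a fixed finite read-only database. It also accommodates boundedly many private objects and strings that are compared only for equality within the instance, since these have finitely many isomorphism types. Every class may have tasks.

Compared with full BAUML, we thus make four restrictions. Shared data is finite-valued. References are *opaque*, meaning that they are followed but never compared or copied. Tasks cannot test that an object is absent. The read-write database starts empty.

A set of objects is *closed* if it contains the targets of its links. We write $\mathrm{cl}(o)$ for the least closed set containing $o$. The following is immediate.

**Monotonicity.** If $G$ is a closed part of $H$, every computation from $G$ can be performed from $H$. In particular, any run can be performed on fresh objects alongside any computation.

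## 3. Example

Consider an online shop with the following roles.

| Class | Write role to | Read roles to |
|---|---|---|
| Order | Shelf | Account, up to ten Prices |
| Restock | Shelf | |
| Shelf | | Price |
| Payment | Account | |
| Repricing | Price | |
| Shipment | | Order |

An order visits shelves one at a time to reserve goods, while watching an account and several prices. The units on a shelf are the Restock instances attached to it, so stock is unbounded. Payments and repricings modify objects that many orders are reading. Orders and prices are related many-to-many.

This diagram is outside the decidable classes of [8]. We will see that termination is decidable for every model over it, and remains so if Order also reads Payment. Termination becomes undecidable if Order reads Repricing, or if Payment reads Order, although safety is still decidable in both cases. If Order also writes Account, both problems are undecidable.

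## 4. Verification of Models with Shared Instances

### 4.1 Verification Properties

A model is *safe* if no reachable snapshot contains an object in an error state. An object is *doomed* in $G$ if it has a terminal state in no successor of $G$. A model *terminates* if no reachable snapshot contains a doomed object. This is the property $\mathsf{AG}\,\forall x.\,\mathsf{EF}\,\mathit{term}(x)$ of [8]. Terminal states need not be final, and a class without a termination obligation has only terminal states.

The *dependency graph* of $\mathcal D$ has an edge $A\to B$ for every role $A\to B$, and also an edge $B\to A$ if the role is a write role. We consider four conditions.

- **(C1)** No class has two outgoing write roles, and the write roles form no directed cycle.
- **(C2)** No read role lies on a cycle of the dependency graph.
- **(C3)** No write role ends in a writer.
- **(C4)** There is no *square*. A square consists of write roles $a:A\to C$ and $b:B\to D$, a path from $A$ to $B$ that begins with a read role, and a path from $C$ to $D$.

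A diagram satisfying all four is *layered*.

**Theorem 4.1.** *Let $\mathcal D$ be an access diagram, and consider the models over $\mathcal D$ as defined in Section 2.*

1. *Safety is decidable if and only if $\mathcal D$ satisfies (C1).*
2. *Termination is decidable if and only if $\mathcal D$ is layered.*

*The decision procedures are uniform in $\mathcal D$.*

This follows from Theorems 4.2–4.6 below.

### 4.2 2-Counter Machines

A 2-counter machine has increments and conditional decrements, the latter with a zero branch and a positive branch. It is undecidable whether such a machine halts from zero counters [18]. We assume that it empties both counters before halting.

In the reductions we divide the states of a class into *kinds*, which no task changes. Objects serving different purposes can then belong to the same class. Unused classes have no initial states.

### 4.3 Unrestricted Writes

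**Theorem 4.2.** *If $\mathcal D$ violates (C1), safety and termination over $\mathcal D$ are undecidable.*

*Proof.* There is an infinite periodic sequence of classes in which neighbours are joined by a write role, in either direction, and no position uses the same outgoing role towards both neighbours. For a cycle of write roles, follow the cycle. For two write roles $r:A\to B$ and $s:A\to C$, repeat $B,A,C,A$, joined by $r,s,s,r$. Each object records a position in the period.

Objects are created as *leaders*, in position 0, or as fresh *cells*. A leader is initially a chain of length one. A fresh cell in the appropriate position can be appended to the end of a chain: whichever of the two objects owns the role fills it with the other and updates both states. Chains are therefore disjoint simple paths of arbitrary length, and one task can update two neighbours together.

Each cell has two bits, initially 0. The value of counter $i$ is the number of cells whose bit $i$ is set. The leader holds the program counter and sends the current command along the chain. The first cell that can serve it flips its bit $i$ and sends an acknowledgment back. A command that reaches the end returns unserved. An unserved decrement takes the zero branch, and an unserved increment blocks.

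Some leader can halt if and only if the machine halts. Let the states of halted leaders be the only error states and the only nonterminal states. ∎

### 4.4 Write Forests

**Theorem 4.3.** *Safety is decidable for models over diagrams satisfying (C1).*

*Proof.* An *observation* of an object in a run is a word listing $j$-views of that object, with varying $j\le k$, at nondecreasing moments. Let $L_B$ consist of the empty word and all observations of objects of class $B$. It is closed under subwords, so it is regular by Higman's lemma [13].

Let $K=(K_B)$ be any family of nonempty subword-closed languages. Define a system $S[K]$ that keeps write links but replaces each read link into $B$ by a word of $K_B$. To evaluate a view, follow the write links. At each filled read role encountered, guess the required view of its target and append it to the word, which must stay in $K_B$. Filling a read role with prescribed view $u$ starts the word $u$.

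By (C1), a step inspects at most two chains of write links, those of the executing object and of a new write target, and these are disjoint. So it appends at most one letter to each word. Let $\Phi(K)$ be the family of observations possible in $S[K]$, where observing an object also evaluates its view in this way.

*(i) $\Phi(L)\subseteq L$.* Take a run of $S[L]$. For each read link, choose a separate real run, on fresh objects, in which some object yields the final word of that link. Point the link to that object, and advance the separate run just before each letter is needed. The result is a real run with the same observations.

*(ii) If $\Phi(K)\subseteq K$, then $L\subseteq K$.* Fix a real run. Give a nonempty observation the weight $(t,j)$, where $t$ is its last moment and $j$ is the greatest depth of a letter taken at $t$. We use lexicographic induction on weights. Replay the run up to moment $t$ in $S[K]$, inserting the observation and guessing the true views. The words held by read links are observations of their targets. Their letters are taken before $t$, or at $t$ with depth less than $j$. By induction these words lie in $K$, so the replay is legal. The observation therefore lies in $\Phi(K)\subseteq K$.

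*(iii) Given automata for $K$, the inclusion $\Phi(K)\subseteq K$ is decidable.* Replace each word by its state in a deterministic automaton. Let each object of class $B$ also run the automaton for $K_B$ on its own observations. The inclusion fails exactly when one of these monitors can reject.

Configurations are forests with finitely many labels and depth at most $d$, the number of classes. Embedding as a closed part is a well-quasi-order on them, by Higman's lemma and induction on depth. Steps are monotone and involve at most $2d$ objects. Hence the minimal predecessors of the upward closure of a configuration with $n$ objects have at most $n+2d$ objects, and can be enumerated. The backward coverability algorithm for well-structured systems [2] applies.

Now enumerate runs, looking for an error. In parallel, enumerate regular subword-closed families $K$ in which no letter is an error state, looking for one with $\Phi(K)\subseteq K$. By (ii), such a family proves safety. By (i), $L$ is such a family if the model is safe. ∎

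### 4.5 Cyclic Dependencies

Termination is harder than safety. A model can use the *possibility* of escape to reject a badly formed structure, even when no task can recognize a well-formed one.

**Theorem 4.4.** *If $\mathcal D$ violates (C2), termination over $\mathcal D$ is undecidable.*

*Proof.* Close the offending read role by a shortest dependency path. This gives classes $K_0,\dots,K_{m-1}$, indexed modulo $m$, joined by distinct roles. For each $j$ there is a role $K_j\to K_{j+1}$ or a write role $K_{j+1}\to K_j$.

An object in position $j$ may acquire, once and permanently, a *predecessor* in position $j+1$. In the first case it fills its own role. In the second, the predecessor fills its write role with the object and marks it. In both cases, one task can update the object according to its own state and that of its predecessor.

Objects are created as leaders, in position 0, or as cells. Only a leader, or an object that already has a predecessor, may become a predecessor. Thus, going backwards from a leader $\ell$ that has a predecessor, we pass finitely many cells and reach a leader $\ell'$. Call $\ell$ *closed* if $\ell'=\ell$. Closed leaders with arbitrarily long rings are reachable. Objects run two protocols on separate parts of their states.

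*Simulation.* Each object has a parity bit, initially 0. A cell may fire when its parity differs from its predecessor's, and a leader may fire when the two agree. Firing flips the parity. On the ring of a closed leader, objects fire in cyclic order. They pass commands and acknowledgments around the ring, and simulate the machine with two bits per cell as in Theorem 4.2.

*Test.* A leader has an output bit that it may flip at any time. A cell holds $t\in\{0,1,2,3\}$ and outputs $\lfloor t/2\rfloor$. It may increment $t$ modulo 4 when its predecessor's output differs from $t\bmod 2$. A halted leader *passes* if it reads $0,1,0$ from its predecessor without flipping its own output in between. The only nonterminal states are those of halted leaders that have not passed.

Suppose that the input of a cell changes at most once during an interval. The cell then increments at most twice, so its output changes at most once. By induction along the ring, a closed leader never passes. If instead $\ell'\ne\ell$, repeated flips of $\ell'$ can make every intervening cell change its output arbitrarily often, so $\ell$ can pass.

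Termination therefore fails exactly when a closed leader can halt, that is, when the machine halts. ∎

### 4.6 Nested Writers and Squares

**Theorem 4.5.** *If $\mathcal D$ violates (C3) or (C4), termination over $\mathcal D$ is undecidable.*

*Proof.* We may assume (C1) and (C2). We use four kinds: *units*, *names*, *controllers* and *servers*. Each role is filled once, with an object of the intended kind, and is never cleared.

- Suppose there are write roles $a:A\to B$ and $b:B\to C$. A unit has class $A$, its name is reached by $a$, and its controller by $ab$. A name reaches its server by $b$. Each controller is its own server.
- Suppose there is a square, with paths $p$ from $A$ to $B$ and $p'$ from $C$ to $D$. By (C2), $p'$ is nonempty. A unit has class $A$, its controller is reached by $a$, and its name by $p$. A name reaches its server by $b$, and a controller reaches its server by $p'$. The inner positions of the paths have kinds of their own.

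Units act only when all these paths are defined. A unit can then read its name and both servers, while updating itself and its controller.

Each server has a bit that it flips at will. A name goes from *waiting* to *$i$-active*, for a counter $i$, and then to *dead*. It records these changes at its server, which permits at most one $i$-active name at a time. The controller holds the program counter, and units execute its commands as follows.

- *Increment of $i$.* An unused unit whose name is $i$-active becomes *$i$-live*.
- *Positive branch for $i$.* An $i$-live unit whose name is $i$-active becomes *spent*.
- *Zero branch for $i$.* An unused unit that sees its name waiting locks the controller. Later the same unit sees its name $i$-active, becomes spent, and completes the command.

The only nonterminal state is that of a halted controller. A unit can move its halted controller to a terminal state if the unit is live. It can also do so if it has been used and sees different bits at its name's server and at its controller's server.

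If the machine halts, simulate it with a single server, replacing the $i$-active name at each zero branch for $i$. At the end no unit is live and the two bits always agree. The controller is doomed.

Conversely, suppose a controller is doomed. It is halted and has no live unit. The names of all its used units belong to its own server, since otherwise flipping a bit would release it. Suppose some $i$-live unit was present when a zero branch for $i$ began. That branch witnessed the activation of a new name at the same server. The name of the live unit was dead by then, so the unit could never be spent. This is a contradiction. All zero branches were therefore correct, and the machine halts. ∎

### 4.7 Layered Models

We now prove the main result.

**Theorem 4.6.** *Termination is decidable for models over layered diagrams.*

Fix such a model. Objects of writer classes are *clients*, and all other objects are *hubs*. By (C1) and (C3), a client is *attached* by a write link to at most one hub. A *cluster* is a hub with its attached clients, or an unattached client.

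By (C2), we can assign ranks $0,1,\dots$ to classes so that write roles preserve rank and read roles decrease it. Roles form no cycle, so we may assume that views record all paths. A step modifies at most one client and one hub, of equal rank, and otherwise reads only lower ranks. Deleting all objects of rank at least $i$ from a computation therefore leaves a computation.

Call a snapshot $P$ *realizable* if some disjoint union $P\sqcup O$ is reachable. An object doomed in such a $P$ is also doomed in $P\sqcup O$. Indeed, starting from $P$ we can build a fresh copy of $P\sqcup O$, and so obtain a snapshot containing $P\sqcup O$ as a closed part.

#### Finite summaries

A *component* is a transition system with an initial state and accepting states. Each state *shows* a possibly empty set of *displays* from a finite alphabet. A component has finitely many other components as *inputs*. Its transitions may be guarded by a condition on displays currently shown by inputs, one display being chosen for each input that is read. A *network* is a finite set of components with an acyclic input relation. It *succeeds* if some interleaving takes all components to accepting states.

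A component is *flat* if it is finite and acyclic, its inputs are flat, and its guards test only their states. Any component may test the state of a flat input. A *Petri component* is a Petri net with a finite control. Its displays depend only on the control, and it accepts by control state and emptiness of prescribed places.

Suppose all inputs of $v$ are flat. Whether a guard of $v$ can be satisfied then depends only on the vector of their states. A *behaviour* is a sequence
$$(\pi_1,w_1),\dots,(\pi_m,w_m),\qquad m\ge1,$$
of pairwise distinct vectors $\pi_j$ and words of displays $w_j$. The component *realizes* it if some accepting computation splits into $m$ consecutive pieces with the following properties. Piece $j$ uses transitions whose guards hold under $\pi_j$, and its states show the letters of $w_j$ in order. One state may supply several letters. Components with the same inputs are *equivalent* if they realize the same behaviours.

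If $v$ is read only through displays, replacing it by an equivalent component preserves success. To see this, note that the vector of its inputs never returns to an earlier value. These vectors and the displays read from $v$ thus form a behaviour. A computation of the replacement that realizes this behaviour can be interleaved in place of that of $v$. The same argument applies when $v$ runs as a subroutine of another component.

We use two known results. The subword closure of the language of a labelled Petri net, with silent transitions and acceptance by a final marking, is effectively regular [12]. A subword-closed regular language is effectively a finite union of products of factors $\Gamma^*$ and $(a+\varepsilon)$, where $\Gamma$ is a set of letters [3].

**Lemma 4.7.** *For a Petri component with flat inputs, an equivalent flat component can be computed.*

*Proof.* For each of the finitely many sequences $\sigma=\pi_1\cdots\pi_m$ of distinct vectors, let $M_\sigma$ contain the words $w_1\#\cdots\#w_m$ of the realized behaviours. This is a Petri net language, and it is closed under deleting and repeating displays. It therefore consists of the words in its subword closure that have exactly $m-1$ separators.

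Decompose that closure into products, and keep those with $m-1$ factors $(\#+\varepsilon)$. Closure under repetition lets us replace each other factor $(a+\varepsilon)$ by $a^*$. We obtain $M_\sigma$ as a finite union of languages
$$J_1\#\cdots\#J_m,\qquad J_j=\Gamma_{j,1}^*\cdots\Gamma_{j,n_j}^*.$$

The flat component has one path from its initial state for each $\sigma$ and each such language. The path consists of $m$ blocks. Block $j$ leaves a state showing nothing, passes through states showing $\Gamma_{j,1},\dots,\Gamma_{j,n_j}$, and enters another state showing nothing. All its transitions are guarded by $\pi_j$. The last state of the path accepts.

This component realizes every behaviour of the original. Conversely, in any behaviour that it realizes, block $j$ lies entirely in the piece with vector $\pi_j$. The word of that piece is in $J_j$, and the words of all other pieces are empty. The original component realizes the same behaviour by idling during those other pieces. ∎

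#### The network of a snapshot

Given a snapshot $P$, we define a network $N(P)$ in which the objects of $P$ can be linked to each other only as in $P$. All other links lead to private surroundings.

A *feeder* for class $B$ is a flat component without inputs whose display sequences are exactly the sequences of views that an object of class $B$ can have at nondecreasing moments of a run. We construct feeders by induction on rank. Assume for now that they exist for all ranks below the one under consideration.

The *local state* of an object consists of its state, or the value *unborn*, and an entry for each read role. The entry is *empty*, *pinned*, or a state of the appropriate feeder.

- A pinned role leads to its target in $P$, whose view is obtained from inputs.
- A feeder may move at any time, and supplies the target's view as a display.
- Filling a read role with view $u$ either pins it, if its target in $P$ currently has view $u$, or starts a feeder in a state showing $u$.

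A local state without pinned roles is *free*.

A *hub net* consists of one hub and any number of *guests*, which are clients with free local states. Its transitions are the creation of the hub, feeder moves and tasks. A guest appears with a local state from a set $R$, attaches to the hub, executes tasks, and vanishes when it detaches.

A *trip* of a client is a Petri component consisting of that client and a private hub net. The private hub starts unborn and has only free local states. The client starts unattached, and may attach to and detach from this hub. It ends unattached in a prescribed local state, except that its last trip may be left unfinished.

Let $R$ be the least set of free local states that contains those of newly created clients and is closed under trips with guests from $R$. It is computed by saturation, using Petri net coverability.

The network $N(P)$ has one component for each cluster of $P$. This component consists of a hub net for the hub, if there is one, and the clients of the cluster. Once created, each client alternates between trips and periods of attachment to that hub. For each member, a display gives its state, its pinned roles, and the views along its other filled roles. Here attachment to its own hub counts as pinned. The inputs are the lower-rank clusters that meet the closures of the members. Their displays determine all the views that tasks need.

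In the *unborn state* of $N(P)$, no object has been created. In *state $P$*, the objects have their states from $P$, exactly the links of $P$ are pinned, and there are no feeders, guests or unfinished trips.

A *cover* $h:H\to G$ preserves classes, states and roles, including their emptiness, and maps each cluster of $H$ bijectively onto a cluster of $G$.

**Lemma 4.8.**

*(a) Every computation of $N(P)$ from the unborn state is matched by a run, and every computation from state $P$ by a computation from the snapshot $P$. The objects of $P$ have the same states and the views that are read. If $N(P)$ can go from the unborn state to state $P$, then $P$ is realizable.*

*(b) Suppose a run passes through $G$, and $h:H\to G$ is a cover. Then $N(H)$ has a computation from the unborn state in which each $o\in H$ follows the states and views of $h(o)$, and which is in state $H$ when the run is at $G$.*

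*Proof.* (a) Replace each guest by a fresh client that first performs the trips that put its local state in $R$. The guests of those trips entered $R$ earlier, so this recursion ends. Replace private hubs by fresh hubs. All write links are now real.

For each use of a feeder, take a separate run, on fresh objects, that produces the views read from it. Advance that run just before each reading. If the network ends in state $P$, no link remains between $P$ and the added objects.

(b) Regard each link of the run as lasting from its filling to its clearing, and call it *special* if it is present at $G$. For every read link, fix a feeder computation that shows the view of its target at every moment. This gives every object a free local state at every moment.

The free local state of an unattached client is always in $R$, by induction on time. Its history splits into trips whose private hubs repeat the histories of its actual hubs. The other attachments to those hubs are reproduced by guests, all of which arrived earlier.

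Now let $o\in H$ repeat the history of $h(o)$. Pin the special links, and use the chosen feeder computations for the other read links. Reproduce a nonspecial write link out of $h(o)$ by a trip, whose private hub first catches up with the actual hub. Reproduce a nonspecial write link into $h(o)$ by a guest. Since $h$ is bijective on clusters, every attachment to a hub is reproduced exactly once.

One step of the run may be repeated in several components. These have equal rank and do not read each other, so they can move one after another. At $G$ only special links are present, which gives state $H$. ∎

To obtain a feeder for $B$, let $P$ be a single unlinked object of class $B$. Start $N(P)$ unborn, make all states accepting, and display only the view of that object. Flatten the trips by Lemma 4.7, and then flatten the resulting Petri component. By Lemma 4.8 this is a feeder. Only feeders of lower rank were used, so the induction is complete.

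Lemma 4.8 has three further consequences:

- $P$ is realizable if and only if $N(P)$ can go from the unborn state to state $P$.
- Every cover of a reachable snapshot is realizable.
- If $P$ is realizable, $N(P)$ reproduces every computation from $P$. Apply (b) to a run through $P\sqcup O$ that continues with this computation.

#### Tree-shaped violations

A *bag* is a snapshot of the form $\mathrm{cl}(y)$, and $y$ is its *generator*. There are finitely many bags up to isomorphism.

A *tree* is a snapshot assembled from bags as follows. Start with one bag, all of whose objects are *new* in it. Its generator is the *root*. Below a hub $c$ that is new in a bag, one may hang any number of child bags. Each is generated by a further client attached to $c$, and shares exactly $\mathrm{cl}(c)$ with its parent. The other objects of a child bag are new in it.

New hubs of a child bag have lower rank than $c$, so trees have bounded depth. Condition (C4) gives the following property.

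> **(†)** Apart from the generator, no new client of a child bag is attached to an inherited hub.

Indeed, such a client would be reached from the generator by a path beginning with a read role, and its hub would be reached from $c$. This is a square.

The *unravelling* of $G$ at $x$ is a tree whose first bag is a copy of $\mathrm{cl}(x)$. Below each new copy of a hub $c$, we hang a copy of $\mathrm{cl}(y)$ for every client $y$ of $c$ not already copied in the current bag. The map back to $G$ is injective on each bag. By (†), it is a cover.

Unravelling removes sharing, and in general this can let a doomed object escape. The next lemma shows how to prevent that.

**Lemma 4.9.** *If the model does not terminate, some realizable tree has a doomed root.*

*Proof.* Start from a reachable snapshot in which $x$ is doomed. Let $X_i$ denote the set of objects of rank less than $i$ that are targets of links from rank at least $i$. A *joint view* of a set of objects is the tuple of their views in one snapshot.

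For $i$ from the highest rank down to 1, move to a successor from which as few joint views of $X_i$ as possible are reachable. This needs only steps of rank less than $i$, so it leaves $X_j$ unchanged for $j\ge i$. By minimality, any joint view of $X_i$ that is still reachable remains reachable from every later successor.

Call the final snapshot $G$, and take the sets $X_i$ in $G$. The object $x$ is still doomed, and we have:

> **(∗)** Any finite sequence of joint views of $X_i$, each reachable from $G$, is exhibited by one computation from $G$ that involves only ranks less than $i$.

Let $h:H\to G$ be the unravelling at $x$. It is a cover, so $H$ is realizable. We prove the following claim by induction on $i$.

> Let $Y$ be a subset of a bag, with all ranks at most $i$, such that $h$ maps its members of rank less than $i$ into $X_i$. Then every joint view of $Y$ reachable from $H$ is reachable for $h(Y)$ from $G$.

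Take a computation from $H$ producing the joint view, and reproduce it in $N(H)$. Keep only the components of rank $i$ that meet the bag. The cover maps their clusters bijectively onto distinct clusters of $G$.

Each transition of a kept component reads the joint view of a set $W$ of targets of pinned read links. This set lies in the closure of a single object, hence in a single bag. The final joint view of $Y$ is determined by the kept components and the joint view of one further set $W$. That set consists of the lower-rank members of $Y$ and the pinned read targets of the rank-$i$ objects of the bag.

If $i=0$, all these sets are empty. Otherwise each $W$ has ranks at most $i-1$, and $h(W)\subseteq X_i$. Its members of rank less than $i-1$ are consequently mapped into $X_{i-1}$. The joint view required of $W$ occurs in a computation from $H$. By induction, it is reachable for $h(W)$ from $G$.

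By (∗), one computation of the lower ranks of $G$ exhibits all these joint views in the required order. Interleave it with the transitions of the kept components, executed by their images in $G$. Supply feeders, guests and private hubs by fresh objects, as in Lemma 4.8(a). This produces the desired joint view of $h(Y)$ and proves the claim.

Apply the claim to the root alone. Since $x$ is doomed in $G$, the root is doomed in $H$. ∎

#### The decision procedure

Write $P\preceq P'$ if, up to isomorphism, the tree $P$ results from $P'$ by deleting child bags with their descendants. Then $P$ is a closed part of $P'$ with the same root. There are finitely many bags and the depth is bounded, so $\preceq$ is a well-quasi-order by Higman's lemma.

**Lemma 4.10.** *The following are decidable:*

*(a) whether the root of a given realizable tree is doomed;*

*(b) given a finite set $F$ of trees, whether some realizable tree lies above no member of $F$.*

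*Proof.* (a) Start $N(P)$ in state $P$, with all states accepting. Add a component that accepts after reading a terminal state of the root. By Lemma 4.8, this network succeeds exactly when the root is not doomed.

Process the clusters in increasing order of rank. When a cluster is reached, its inputs are flat. Flatten its trips, which turns it into a Petri component, and then flatten that component. The final network is finite, so its success is decidable.

(b) Let $m\ge1$ bound the number of bags in each member of $F$. Define the *type* of a bag recursively. It consists of its isomorphism type and, for each new hub and each type, the number of children of that type below the hub, counted up to $m$. There are finitely many types. Whether a tree lies above a member of $F$ depends only on the type of its first bag.

The trees of one type are the instances of a finite *pattern*. This is a tree in which some child bags are starred, meaning that they may be repeated any number of times, each copy being instantiated independently. A count of at least $m$ is represented by $m$ ordinary children and a starred one. It therefore suffices to decide whether a pattern has an instance $P$ for which $N(P)$ succeeds, starting unborn and accepting only state $P$.

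We eliminate the clusters of the pattern in increasing order of rank, preserving the answer. After a cluster has been treated, it is a flat component, its inputs meet the bag in which it is new, and the bags below its hub have disappeared.

Consider the next cluster, new in a bag $\beta$. The child bags below its hub no longer have children. By (†), the new part of each consists of one client and finitely many flat components. Nothing outside that child bag reads them. Their remaining inputs meet $\beta$ and are flat. Once the client's trips are flattened, the whole child bag is a finite-state process that reads these inputs and interacts with the hub.

Flatten also the trips of the cluster's clients in $\beta$. These clients, the hub net and all the child bags then form one Petri component, with one token for each child bag. It begins by choosing how many copies of each starred child to create. It accepts when all its parts accept and no guest remains. Its displays are those of the members in $\beta$, which are the only members read by other components.

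This Petri component realizes a behaviour exactly when the group of components it replaces does so for some choice of the numbers of copies. Different occurrences of the cluster in an instance choose these numbers independently. Replacing it by its flat equivalent therefore preserves the existence of a successful instance.

At the end we have a single finite network, whose success is decidable. ∎

*Proof of Theorem 4.6.* Begin with $F=\emptyset$ and repeat the following.

1. If every realizable tree lies above a member of $F$, answer that the model terminates.
2. Otherwise, enumerate runs until a realizable tree $P$ above no member of $F$ is found.
3. If its root is doomed, answer that the model does not terminate. Otherwise add $P$ to $F$.

The tests are effective by Lemma 4.10. No tree added to $F$ lies above an earlier one, so the procedure halts.

A negative answer is correct because $P$ is realizable. In the case of a positive answer, every realizable tree contains, as a closed part with the same root, a tree whose root is not doomed. By monotonicity, no realizable tree has a doomed root. By Lemma 4.9, the model terminates. ∎

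The use of Petri net machinery is unavoidable. Take the construction of Theorem 4.5 with only a controller and units, any number of counters, and no zero branches. With a single write role, it reduces Petri net reachability to the failure of termination. The latter is therefore Ackermann-hard [9, 15].

### 4.8 Relaxing the Assumptions

Absence tests give undecidability by counting the instances of a class [8]. We close by showing that the empty start and the opacity of references are also needed.

**Proposition 4.11.**

*(a) If runs may start from a given snapshot with one object, termination is undecidable over the diagram with a single write role $A\to B$.*

*(b) If preconditions may compare references, safety is undecidable over the diagram with one class and two read roles.*

*Proof.* (a) Adapt Theorem 4.5. Names have class $B$ and units have class $A$. The initial object is the controller, of class $A$ and of a kind that cannot be created. By visiting names, it maintains one active name per counter.

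For an increment or a positive branch, it attaches to the active name, posts a request, waits until a unit attached there has served it, and detaches. For a zero branch, it kills that name and activates a new one. A live unit may mark its name at any time, and the halted controller terminates if it finds a marked name.

A correct halting simulation without marks dooms the controller. Conversely, a doomed controller leaves no live unit, so all its zero branches were correct.

(b) Use the simulation protocol of Theorem 4.4, with one role for the predecessor and a second role *lead*, filled once. Before serving as a predecessor, a leader checks that its lead is itself, and a cell checks that its lead equals its predecessor's. A leader fires only if it is the lead of its predecessor. Exactly the closed leaders can then fire, so a halted leader is reachable if and only if the machine halts. ∎

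## 5. Related Work

The closest work is [8], whose modeling approach and termination property we follow. It treats more temporal properties than we do, but its positive results isolate instances or bound their number. Montali and Calvanese [19] obtain decidable soundness for a class of case-centric processes through a cutoff on the number of cases. State-boundedness [5] supports rich branching-time logics, but excludes an unbounded population.

Hierarchical artifact systems [10] allow linear-time verification with unbounded storage. Relational artifact systems [7] have decidable safety when foreign keys are tree-shaped, even with comparisons and bulk updates. Theorem 4.3 gives up those features and requires only the write roles to be tree-shaped. Its forests are closely related to nested counter systems [6].

Soundness is decidable for the object-centric nets of [16], whose tokens carry no references. For Petri nets with identifiers it is undecidable in general [23]. To our knowledge, no earlier work classifies the diagrams for which termination is decidable.

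In parameterized verification, Guillou, Mascle and Waldburger [11] decide coverability for broadcast networks with registers. Their signature protocols resemble our models with read roles only and navigation depth one. Supplying each reference by a separate copy of the system, and comparing its histories as subwords, are ideas found there. Their general model also forwards identifiers, which ours does not. Fresh values passed through shared registers quickly lead to undecidability [1].

Several other ingredients have known antecedents:

- The enumeration of regular invariants follows Pachl [20].
- Downward closures are used as process summaries in [14].
- The unravelling is modelled on that of guarded logics [4].
- The loop that builds $F$ follows Valk and Jantzen [22].
- The parity protocol on a ring follows Dijkstra [17].
- Simulating zero tests by abandoning names is an idea from nets with name creation [21].

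## 6. Conclusions

For finite-state objects with opaque references, no absence tests and an initially empty database, the marked class diagram determines exactly when safety and artifact termination are decidable. Shared read-write objects do not by themselves require a bound on the number of instances. For termination, each instance may write to one shared object at a time and read many others, provided that (C2)–(C4) hold. A modeler can check these conditions by graph reachability, before writing any task.

We have not determined the exact complexity of either problem. The classification also does not extend directly to richer temporal properties, because Lemma 4.9 uses the fact that a doomed object stays doomed. Finding the frontier for such properties, and for restricted comparisons of references, remains open.
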